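\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}

\title{Relevant differences between conditional distribution functions when the link function is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hypothesis that the $L^2$ distance between two conditional distribution functions, evaluated at one value of the covariates, is at most a given threshold. Dette, M\"ollenhoff and Wied (2025) gave a pivotal test for distribution regression with a known link function. We show that the link need not be known. For arbitrary continuous and strictly increasing links, which may differ between the samples and need not have a density, we construct a self-normalized test that is consistent, has exact asymptotic level at the boundary, and detects alternatives at the parametric rate.

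The method needs no bandwidth, no smoothness of the covariate distribution and no moments. Positivity of the limiting variance is proved instead of assumed. In exchange, we require a continuous regressor with a nonzero coefficient and an outcome that is continuous on the range of interest. We show that the parametric rate is lost for discrete outcomes and for links that vary with the outcome level, and that without a continuous regressor the distance may be unidentified.
\end{abstract}

\section{Introduction}

Distribution regression describes the law of an outcome $Y$ given covariates $X$ by one binary response model for each level of the outcome,
\begin{equation}\label{DR}
F_{Y|X}(y|x)=\Lambda\big(x^\top\beta(y)\big).
\end{equation}
The model goes back to Foresi and Peracchi (1995), and Chernozhukov et al.\ (2013) developed its limit theory. Its appeal is that every coefficient may vary with $y$, so that a regressor can act differently on low and on high incomes. The link function $\Lambda$, on the other hand, is fixed by the analyst, usually as the logistic or the normal distribution function.

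This paper deals with the comparison of two such conditional distribution functions $F^1_{Y|X}$ and $F^2_{Y|X}$. Tests of their exact equality have been proposed by Yan et al.\ (2022), Hu and Lei (2024) and Gao et al.\ (2026), among others. Dette, M\"ollenhoff and Wied (2025), henceforth DMW, ask instead whether the difference is large enough to matter. For a covariate value $x$, an interval $I$ and a threshold $\Delta>0$ they consider
\begin{equation}\label{hyp}
H_0: M\le\Delta\quad\text{versus}\quad H_1:M>\Delta,
\qquad
M^2=\int_I\big(F^1_{Y|X}(y|x)-F^2_{Y|X}(y|x)\big)^2dy .
\end{equation}
Their test uses self-normalization in the manner of Dette et al.\ (2020); see Bastian (2026) for an extension of this technique to supremum-type statistics. Theorem 3.1 of DMW states that the rejection probability tends to $0$, $\alpha$ or $1$ according as $M<\Delta$, $M=\Delta$ or $M>\Delta$, where the middle case requires a certain variance to be positive.

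That theorem assumes that $\Lambda$ is known. DMW examine a wrong link in a simulation and find little effect. In general, however, a wrong link changes the quantity being estimated, and we show in Section \ref{sec4} that the test can then reject a true null hypothesis with probability tending to one. Subject matter knowledge rarely determines $\Lambda$, so it is natural to ask whether the assumption can be removed.

The obvious ways to remove it lose the parametric rate. For a single $y$, the direction of $\beta(y)$ can be estimated without knowing the link (Han, 1987; Klein and Spady, 1993), but the probability $F_{Y|X}(y|x)$ is then estimable only at a nonparametric rate. Debiasing gives root-$n$ inference for averaged functionals of flexibly estimated conditional distributions (Escanciano and Gazzei, 2026), whereas \eqref{hyp} concerns one value of $x$. The closest positive results we know concern the transformation model, which is the special case of \eqref{DR} in which only the intercept depends on $y$. There Horowitz (1996) and Ye and Duan (1997) estimate the intercept function and the link at the root-$n$ rate, and Chen (2002) gives a rank estimator of the intercept function. These results use the constancy of the slopes, together with differentiability conditions on the link and on the covariate distribution.

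We prove that the conclusion of DMW's theorem, and power against alternatives at distance $n^{-1/2}$, can be obtained when all coefficients vary with $y$ and the links are \emph{arbitrary unknown continuous and strictly increasing distribution functions}. The links may even be singular. To our knowledge, root-$n$ inference on $M$ is new in this model even for smooth unknown links, and the absence of differentiability conditions on the link is new even in the transformation model.

The estimator is introduced in Section \ref{sec2}. It draws on several known ideas: recovering the link from residuals (Horowitz, 1996), integrating over a special regressor with respect to Lebesgue measure (Lewbel, 2000), minimax balancing weights (Hirshberg and Wager, 2021), and matching curves that differ by location and scale (H\"ardle and Marron, 1990). The new step is a rule that orders two values of the linear index to precision $n^{-1/2}$, using only averages over windows of fixed length. Section \ref{sec3} contains the test and the main results. Section \ref{sec4} shows what happens under a wrong link and why our restrictions on the outcome and the regressors cannot simply be dropped. The expansions behind the main results are proved in the Appendix.

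\section{Distribution regression with an unknown link}\label{sec2}

Consider one i.i.d.\ sample of size $m\ge16$. Write $X=(1,S,R^\top)^\top$, where $S$ is a continuous scalar regressor and $R$ collects the other regressors, if there are any. The vector $R$ may contain dummies and polynomial terms. Put $Z=(S,R)$ and shift the regressors so that $x$ corresponds to $z=(s,r)=0$. If the coefficient of $S$ does not vanish, model \eqref{DR} takes the form
\begin{equation}\label{model}
F(y|z)=\Lambda\big(u(z,y)\big),\qquad
u(z,y)=a(y)+b(y)\big(s+r^\top\kappa(y)\big).
\end{equation}
All of $\Lambda,a,b,\kappa$ are unknown, and the target is $F(y|0)=\Lambda(a(y))$ for $y\in I$.

For a continuous outcome the residual $u(Z,Y)$ has distribution function $\Lambda$, whatever the value of $Z$. Hence $F(y'|0)$ is the probability that $u(Z,Y)\le u(0,y')$, and we only have to decide which of two indices is larger. For this purpose define
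\begin{equation}\label{L}
L(u,h)=\int_0^1\Lambda(u+vh)\,dv ,
\end{equation}
which is strictly increasing in both arguments. For $h,h'>0$ consider the two differences
\[
L(u',h')-L(u,h)\qquad\text{and}\qquad L(u',-h')-L(u,-h).
\]
If $u'>u$, both are positive when $h'=h$. If $u'<u$, at least one is negative for every choice of $h$ and $h'$: the first if $h'\le h$, and the second if $h'\ge h$. Thus averages of $\Lambda$ over whole intervals reveal the order of $u$ and $u'$.

To use this observation we fix a compact set $\cR$ of values of $R$, a compact set $\cN_0\subset[-1,1]\times\cR$ and a compact interval $J\supset I$. None of them depends on $m$. Put
\[
\cN=[-4,4]\times\cR,\qquad
\cK=\Big\{k\in\operatorname{span}\cR:\ \max_{r\in\cR}|r^\top k|\le1\Big\}.
\]
The number $4$ only fixes the unit in which $S$ is measured. For $h<0$ the symbol $[0,h]$ means $[h,0]$, and empty averages are set to zero. The estimator is computed in four steps.

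\medskip\noindent
\emph{Step 1: weights.} We reweight the sample so that $S$ appears uniform and independent of $R$. For a function $f$ of $z$ let
\[
\bar f(r)=1_{\cR}(r)\int_{-4}^4f(s,r)\,ds,\qquad
Q_mf=\frac1m\sum_{i=1}^m\bar f(R_i).
\]
Let $\mathcal W$ be the class of intersections of at most three open or closed half-spaces, including the whole space. Among all $w\in\mathbb R^m$ with $w_i=0$ for $Z_i\notin\cN$, let $\hat w$ minimize the strictly convex function
\begin{equation}\label{weights}
d(w)^2+\sum_{i=1}^m w_i^2,\qquad
d(w)=\sup_{W\in\mathcal W}\Big|\sum_{i=1}^m w_i1_W(Z_i)-Q_m1_W\Big| .
\end{equation}

\noindent
\emph{Step 2: ratios of the slopes.} Let $\bar R$ be the mean of those $R_i$ that lie in $\cR$. For $y\in J$ let $\hat\kappa(y)$ minimize over $k\in\cK$ the Euclidean norm of
\[
\hat\Psi(y,k)=\sum_{i=1}^m\hat w_i(R_i-\bar R)\,1\{|S_i+R_i^\top k|\le1/2\}\,1\{Y_i\le y\}.
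\]
The minimum is attained because $\hat\Psi$ takes finitely many values.

\medskip\noindent
\emph{Step 3: comparison of indices.} For $z=(s,r)\in\cN_0\cup\{0\}$, $y\in J$ and $0<|h|\le1$ put
\[
\hat A(z,y,h)=\frac1{|h|}\sum_{i=1}^m\hat w_i\,
1\big\{S_i-s+(R_i-r)^\top\hat\kappa(y)\in[0,h]\big\}\,1\{Y_i\le y\}.
\]
Up to a common factor, this estimates $L(u(z,y),b(y)h)$. For $y'\in I$ define
\begin{equation}\label{G}
\hat G(z,y,y')=\sup_{m^{-1/4}\le\theta\le1-m^{-1/4}}\ \min_{\pm}
\Big\{\hat A\big(0,y',\pm(1-\theta)\big)-\hat A(z,y,\pm\theta)\Big\},
\end{equation}
where the same sign is used in both terms. The supremum over $\theta$ accounts for the unknown ratio $b(y')/b(y)$.

\medskip\noindent
\emph{Step 4: the distribution function.} Let $\tilde Y_i$ be the point of $J$ closest to $Y_i$, and let $N$ be the number of $Z_i$ in $\cN_0$. The estimator is
\begin{equation}\label{Fhat}
\hat F(y'|0)=\frac1N\sum_{i:\,Z_i\in\cN_0}1\big\{\hat G(Z_i,\tilde Y_i,y')\ge0\big\},\qquad y'\in I .
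\end{equation}

\section{Testing for relevant differences without a known link}\label{sec3}

We now observe two samples of sizes $n_1$ and $n_2$. All limits are taken as $n=n_1+n_2\to\infty$ with $n_1/n\to c\in(0,1)$, and $I$ is a compact interval of positive length. Let $\hat F^\ell(t,y|0)$ be the estimator \eqref{Fhat} computed from the first $\lfloor n_\ell t\rfloor$ observations of sample $\ell$. Fix an integer $K\ge2$, put $t_j=j/K$, and define
\[
\hat T_n(t)=\int_I\big(\hat F^1(t,y|0)-\hat F^2(t,y|0)\big)^2dy,\qquad
\hat V_n^2=\frac1K\sum_{j=1}^{K-1}\big(\hat T_n(t_j)-\hat T_n(1)\big)^2 .
\]
We reject the null hypothesis in \eqref{hyp} if
\begin{equation}\label{test}
\hat T_n(1)>\Delta^2+q_{1-\alpha}\hat V_n .
\end{equation}
Here $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\mathbb B(1)/\mathbb V$, where $\mathbb B$ is a standard Brownian motion and
\[
\mathbb V^2=\frac1K\sum_{j=1}^{K-1}\big(\mathbb B(t_j)/t_j-\mathbb B(1)\big)^2 .
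\]
This is the decision rule of DMW with a different estimator and with a finite grid of subsample fractions. We impose the following conditions.

\begin{assumption}\label{ass}
The two samples are independent and each is i.i.d. Each satisfies the following, with its own $\Lambda,a,b,\kappa$ and its own sets $\cR,\cN_0,J$.
\begin{enumerate}
\item Equation \eqref{model} holds for $y\in J$ and $z\in\cN\cup\{0\}$, with a continuous and strictly increasing distribution function $\Lambda$.
\item The functions $a,b,\kappa$ are continuous on $J$ and $b$ has no zero in $J$. On $I$, the function $a$ has a continuous and positive derivative.
\item $\PP(Z\in\cN_0)>0$. Given $R=r\in\cR$, the regressor $S$ has a density $p(s|r)$ that is bounded away from zero on $\cN$. The matrix $\Sigma=\operatorname{Cov}(R\,|\,R\in\cR)$ is positive definite on $\operatorname{span}\cR$.
\item $|r^\top\kappa(y)|<1$ for all $r\in\cR$ and $y\in J$. For all $z\in\cN_0$,
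\[
F(\min J|z)<F(\min I|0),\qquad F(\max J|z)>F(\max I|0).
\]
\end{enumerate}
\end{assumption}

Part 4 concerns the choice of the sets and is discussed in Remark \ref{remsets}.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for every $\Delta>0$ and $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}\PP\big(\hat T_n(1)>\Delta^2+q_{1-\alpha}\hat V_n\big)=
\begin{cases}
0,& M<\Delta,\\
\alpha,& M=\Delta,\\
1,& M>\Delta .
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $g=F^1(\cdot|0)-F^2(\cdot|0)$. The key result is Theorem \ref{A5} in the Appendix. For an estimator based on $m$ observations of sample $\ell$, it gives
\begin{align}
\int_Ig(y)\big(\hat F^\ell(y|0)-F^\ell(y|0)\big)dy
&=\frac1m\sum_{i=1}^m\psi^\ell_i+\op(m^{-1/2}),\label{key1}\\
\int_I\big(\hat F^\ell(y|0)-F^\ell(y|0)\big)^2dy&=\op(m^{-1/2}).\label{key2}
\end{align}
Here $\psi_i^\ell$ is a bounded, centered function of the $i$th observation that does not depend on $m$, and $\EE(\psi_1^\ell)^2>0$ if $g\not\equiv0$. Expanding the square in $\hat T_n(t)$, we obtain for $t\in\{t_1,\dots,t_K\}$
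\begin{equation}\label{Texp}
\hat T_n(t)-M^2=
\frac2{\lfloor n_1t\rfloor}\sum_{i\le n_1t}\psi^1_i
-\frac2{\lfloor n_2t\rfloor}\sum_{i\le n_2t}\psi^2_i+\op(n^{-1/2}).
\end{equation}
In particular $\hat T_n(1)\to M^2$ and $\hat V_n\to0$ in probability. This settles the cases $M<\Delta$ and $M>\Delta$.

If $M>0$, then
\begin{equation}\label{tau}
\tau^2=\frac4c\,\EE(\psi^1_1)^2+\frac4{1-c}\,\EE(\psi^2_1)^2
\end{equation}
is positive. By \eqref{Texp} and the central limit theorem, the vector with entries $\sqrt n(\hat T_n(t_j)-M^2)/\tau$ converges in distribution to the vector with entries $\mathbb B(t_j)/t_j$. Therefore
\begin{equation}\label{joint}
\frac{\sqrt n}{\tau}\big(\hat T_n(1)-M^2,\ \hat V_n\big)
\overset{\mathcal D}{\longrightarrow}\big(\mathbb B(1),\mathbb V\big).
\end{equation}
The variable $\mathbb V$ is almost surely positive and independent of $\mathbb B(1)$. For $M=\Delta$ the rejection probability thus tends to $\PP(\mathbb B(1)>q_{1-\alpha}\mathbb V)=\alpha$.
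\end{proof}

We turn to local alternatives. Let $\mathcal P$ be a family of models that satisfy Assumption \ref{ass} with the same covariate distributions and the same sets. We call $\mathcal P$ \emph{compact} if the parameters $(\Lambda,a,b,\kappa,a'|_I)$ of the two samples form a compact set under uniform convergence. An example is a convergent sequence of models together with its limit, so both the links and the coefficients may drift. Define
\[
\Pi(\lambda)=\PP\big(\mathbb B(1)+\lambda>q_{1-\alpha}\mathbb V\big)
=\EE\,\Phi(\lambda-q_{1-\alpha}\mathbb V),
\]
where $\Phi$ is the standard normal distribution function. The function $\Pi$ is continuous, increases strictly from $0$ to $1$, and has $\Pi(0)=\alpha$.

\begin{theorem}\label{local}
Let $\Delta>0$. Consider any sequence of models from a compact family, with distances $M_n$, variances $\tau_n^2$ as in \eqref{tau}, and rejection probabilities $p_n$.
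\begin{enumerate}
\item[(a)] If $M_n\le\Delta$ for all $n$, then $\limsup p_n\le\alpha$.
\item[(b)] If $\sqrt n(M_n-\Delta)\to\delta\in\mathbb R$, then $\tau_n$ is eventually bounded away from $0$ and $\infty$, and
\[
p_n=\Pi(2\Delta\delta/\tau_n)+o(1).
\]
In particular $\liminf p_n>\alpha$ if $\delta>0$.
\item[(c)] If $\sqrt n(M_n-\Delta)\to\infty$, then $p_n\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{A5} holds uniformly over compact families. Hence \eqref{Texp} holds along the sequence, with uniformly bounded summands. Along a subsequence with $M_n<\Delta/2$ it follows that $p_n\to0$.

The lower bound for the variance in Theorem \ref{A5} is continuous in the parameters and positive on the compact set where $M\ge\Delta/2$. On this set $\tau$ is therefore bounded away from $0$ and $\infty$, and Lindeberg's theorem gives \eqref{joint}. Since $\mathbb B(1)-q_{1-\alpha}\mathbb V$ has a continuous distribution, P\'olya's theorem yields
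\[
p_n=\Pi\big(\sqrt n(M_n^2-\Delta^2)/\tau_n\big)+o(1)
\]
along any subsequence with $M_n\ge\Delta/2$. All three statements follow.
\end{proof}

\begin{remark}
In comparison with Theorem 3.1 of DMW, the link is unknown and may differ between the samples. We need no derivative of the link, no conditional density of $Y$, no moments of $X$, and no assumption that $\tau^2>0$. The model has to hold only for $y\in J$ and $z\in\cN\cup\{0\}$.

We add a continuous regressor with a nonzero coefficient, continuity of the coefficients on $J$, and the condition $a'>0$. If the link and the outcome have continuous densities and that of the link is positive, the last condition says that the density of $Y$ given $x$ is positive on $I$. Theorem \ref{main} therefore does not cover every situation allowed by DMW; in particular it excludes discrete outcomes and purely discrete regressors. Theorem \ref{lower} shows that with an unknown link Theorem \ref{local} cannot be extended to these two cases in general. We make no claim about efficiency or finite sample performance.
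\end{remark}

\begin{remark}\label{remsets}
Part 4 of Assumption \ref{ass} can be arranged in two standard situations.

(a) Suppose that $0$ lies in the support of $R$, that $p(s|r)$ is bounded away from zero near $z=0$, and that parts 1 and 2 hold on an interval $J$ containing $I$ in its interior, with $a$ strictly increasing on $J$. Rescale $S$ so that the bound on $p$ holds for $|s|\le4$. Let $\cR$ be the support of the law of $R$ restricted to a small ball around $0$, and let $\cN_0=[-\eta,\eta]\times\cR$. By continuity, part 4 holds once the ball and $\eta$ are small. The condition on $\Sigma$ is then automatic, because a linear function that is constant on $\cR\ni0$ vanishes on $\cR$.

(b) Suppose that the model holds everywhere, with continuous coefficients and $b\ne0$, and that $p(s|r)$ is bounded away from zero on every bounded subset of $\mathbb R\times\cR$. Fix $\cN_0$, take $J$ large, and then take the unit of $S$ large. In this case $x$ need not belong to the support of the covariates.
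\end{remark}

\begin{remark}
If $M>0$, it follows from \eqref{joint} that $\hat T_n(1)\pm q_{1-\alpha/2}\hat V_n$ is a confidence interval for $M^2$ with asymptotic coverage $1-\alpha$ and length $\Op(n^{-1/2})$. Likewise $\{(\hat T_n(1)-q_{1-\alpha}\hat V_n)\vee0\}^{1/2}$ is a lower confidence bound for $M$. The data-driven threshold of DMW is thus available without a choice of link.
\end{remark}

\section{The role of the assumptions}\label{sec4}

In this section $X=(1,S)^\top$, $I=[0,1/2]$, and $\Lambda_0$ is the logistic distribution function. We first show that the test of DMW does depend on the link being correct.

\begin{theorem}\label{wrong}
There are models satisfying Assumption \ref{ass}, with a common smooth link arbitrarily close to $\Lambda_0$, and thresholds $\Delta>M$, for which the test of DMW with the logistic link rejects with probability tending to one. There are also such models and thresholds $\Delta<M$ for which it rejects with probability tending to zero.
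\end{theorem}

\begin{proof}
Let $S$ have the symmetric triangular density on $[-5,5]$. Its characteristic function has a double zero at $2\pi$, so $\EE[X\sin(2\pi(y+S))]=0$ for all $y$. Let $\varphi$ be smooth and compactly supported, with $\varphi(u)=\sin(2\pi u)$ for $|u|\le6$. For small $|\eta|$ the function $\Lambda=\Lambda_0+\eta\varphi$ is a strictly increasing distribution function. Put
\[
F^1(y|s)=\Lambda(y+s),\qquad F^2(y|s)=\Lambda(y-1/2+s).
\]
Assumption \ref{ass} holds with $\cN_0=[-1,1]$ and $J=[-2,2]$.

The expected logistic log-likelihood at level $y$ depends on $F^\ell$ only through $\EE[XF^\ell(y|S)]$. For $y\in I$ this does not depend on $\eta$, so the maximizers are $(y,1)$ and $(y-1/2,1)$. By the uniform law of large numbers and concavity, the maximum likelihood estimators converge to these values almost surely, uniformly in $y\in I$. Hence the statistic of DMW tends to the value $M_0^2$ of $M^2$ at $\eta=0$, and their normalizer tends to zero. The true difference at $s=0$ is
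\[
\Lambda_0(y)-\Lambda_0(y-1/2)+2\eta\sin(2\pi y).
\]
Thus $M<M_0$ for small $\eta<0$, and $M>M_0$ for $\eta>0$. Choose $\Delta$ strictly between $M$ and $M_0$.
\end{proof}

The next result applies to all tests. Parts (a) and (b) use the classical two-point argument for estimation at a point, as in Stone (1980).

\begin{theorem}\label{lower}
Let $\nu\ge1$ be an integer and let $0<\epsilon_n=o(n^{-\nu/(2\nu+1)})$. Suppose that the model is enlarged to allow either
\begin{enumerate}
\item[(a)] integer-valued outcomes, or
\item[(b)] links that depend on $y$.
\end{enumerate}
Then there are $\Delta>0$, $c_1>0$, a model with $M=\Delta$, and models with $M_n\ge\Delta+c_1\epsilon_n$, under which the rejection probabilities of every test differ by $o(1)$. The links of these models converge uniformly to $\Lambda_0$, together with their first $\nu$ derivatives.
\begin{enumerate}
\item[(c)] If $S$ may be discrete, there are two models with smooth links and coefficients that have different values of $M$ and the same distribution of the data.
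\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b) let $S$ be uniform on $[-4,4]$. Take a smooth $\varphi$ with support in $[-1,1]$ and $\varphi(0)=1$. Put $h_n=n^{-1/(2\nu+1)}$ and $\varphi_n=\epsilon_n\varphi(\cdot/h_n)$. Then $\varphi_n$ and its first $\nu$ derivatives tend to zero uniformly. For large $n$ define
\begin{align*}
\text{(a)}\quad&F^1(y|s)=\Lambda_0\big(\lfloor y\rfloor+s+\varphi_n(\lfloor y\rfloor+s)\big),
&&F^2(y|s)=\Lambda_0(\lfloor y\rfloor-1+s),\\
\text{(b)}\quad&F^1(y|s)=\Lambda_0\big(y+s+\varphi_n(s)\big),
&&F^2(y|s)=\Lambda_0(y-1+s).
\end{align*}
The link of the first sample is $\Lambda_0(u+\varphi_n(u))$ in (a) and $\Lambda_0(u+\varphi_n(u-y))$ in (b). The null model is obtained by deleting $\varphi_n$, and $\Delta$ is its distance. At $s=0$ the perturbation raises the positive difference $F^1-F^2$ on $I$ by at least a constant times $\epsilon_n$. Hence $M_n\ge\Delta+c_1\epsilon_n$.

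The conditional law of $Y$ changes only for $s$ in a set of probability $O(h_n)$. In (a), two cell probabilities that are bounded away from zero change by $O(\epsilon_n)$. In (b), a logistic law is shifted by $O(\epsilon_n)$. The squared Hellinger distance for one observation is therefore $O(\epsilon_n^2h_n)=o(1/n)$. So the total variation distance between the laws of the samples tends to zero.

For (c) let $S$ take the values $\pm1/2$, and let $F^2$ be as in (b). The function $\phi(u)=u-\sin(2\pi u)/10$ is strictly increasing and satisfies $\phi(u+1)=\phi(u)+1$. Consider
\[
F^1(y|s)=\Lambda_0(y+s)\qquad\text{and}\qquad
F^1(y|s)=(\Lambda_0\circ\phi^{-1})\big(\phi(y+1/2)-1/2+s\big).
\]
These agree at $s=\pm1/2$. At $s=0$ the second is larger for $0<y<1/2$, since there $\phi(y+1/2)-1/2=y+\sin(2\pi y)/10>\phi(y)$. The two values of $M$ therefore differ.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
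\small
\item Bastian, P. (2026): ``Selfnormalization for relevant inference with supremum-type statistics,'' arXiv:2607.27818.
\item Chen, S. (2002): ``Rank estimation of transformation models,'' \emph{Econometrica}, 70, 1683--1697.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2014): ``Gaussian approximation of suprema of empirical processes,'' \emph{Annals of Statistics}, 42, 1564--1597.
\item Chernozhukov, V., I. Fern\'andez-Val, and B. Melly (2013): ``Inference on counterfactual distributions,'' \emph{Econometrica}, 81, 2205--2268.
\item Dette, H., K. Kokot, and S. Volgushev (2020): ``Testing relevant hypotheses in functional time series via self-normalization,'' \emph{Journal of the Royal Statistical Society, Series B}, 82, 629--660.
\item Dette, H., K. M\"ollenhoff, and D. Wied (2025): ``Practically significant differences between conditional distribution functions,'' arXiv:2506.06545.
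\item Escanciano, J. C. and G. Gazzei (2026): ``Debiasing functionals of conditional distributions,'' arXiv:2610.38529.
\item Foresi, S. and F. Peracchi (1995): ``The conditional distribution of excess returns: An empirical analysis,'' \emph{Journal of the American Statistical Association}, 90, 451--466.
\item Gao, H., L. Huang, Y. Yang, and X. Shao (2026): ``Testing equality of conditional distributions via generative models,'' arXiv:2606.06930.
\item Han, A. K. (1987): ``Non-parametric analysis of a generalized regression model,'' \emph{Journal of Econometrics}, 35, 303--316.
\item H\"ardle, W. and J. S. Marron (1990): ``Semiparametric comparison of regression curves,'' \emph{Annals of Statistics}, 18, 63--89.
\item Hirshberg, D. A. and S. Wager (2021): ``Augmented minimax linear estimation,'' \emph{Annals of Statistics}, 49, 3206--3227.
\item Horowitz, J. L. (1996): ``Semiparametric estimation of a regression model with an unknown transformation of the dependent variable,'' \emph{Econometrica}, 64, 103--137.
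\item Hu, X. and J. Lei (2024): ``A two-sample conditional distribution test using conformal prediction and weighted rank sum,'' \emph{Journal of the American Statistical Association}, 119, 1136--1154.
\item Klein, R. W. and R. H. Spady (1993): ``An efficient semiparametric estimator for binary response models,'' \emph{Econometrica}, 61, 387--421.
\item Lewbel, A. (2000): ``Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables,'' \emph{Journal of Econometrics}, 97, 145--177.
\item Stone, C. J. (1980): ``Optimal rates of convergence for nonparametric estimators,'' \emph{Annals of Statistics}, 8, 1348--1360.
\item van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\item Yan, J., Z. Li, and X. Zhang (2022): ``Distance and kernel-based measures for global and local two-sample conditional distribution testing,'' arXiv:2210.08149.
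\item Ye, J. and N. Duan (1997): ``Nonparametric $n^{-1/2}$-consistent estimation for the general transformation models,'' \emph{Annals of Statistics}, 25, 2682--2717.
\end{list}

\appendix
\section{Appendix}

We prove \eqref{key1} and \eqref{key2} for one sample $O_i=(Z_i,Y_i)$, $i\le m$, with empirical measure $P_m$. Assumption \ref{ass} is in force throughout. Put
\[
p_\cR=\PP(R\in\cR),\quad \hat p_\cR=P_m1_\cR,\quad
p_0=\PP(Z\in\cN_0),\quad \mu=\EE(R\,|\,R\in\cR).
\]
We replace $\kappa$ by its projection onto $\operatorname{span}\cR$ and invert $\Sigma$ on this space. Reflecting $Z$, $\cR$ and $\cN_0$ in the origin leaves the procedure unchanged and reverses the sign of $b$. We may therefore assume $b>0$.

The function $L$ in \eqref{L} is continuous. For $h\ne0$ it has the continuous and positive partial derivatives
\begin{equation}\label{Lder}
L_1(u,h)=\frac{\Lambda(u+h)-\Lambda(u)}h,\qquad
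L_2(u,h)=\frac{\Lambda(u+h)-L(u,h)}h .
\end{equation}
They involve no derivative of $\Lambda$. In a compact family, the functions $\Lambda,a,b,\kappa,a'$ are equicontinuous, and so are $L_1,L_2$ on compact sets with $h\ne0$. All strict inequalities in Assumption \ref{ass} hold with a common margin. The proofs use the parameters only through these properties. \emph{All constants and all $\op$ and $\Op$ terms below are therefore uniform over compact families.} Probabilities are outer probabilities where necessary.

A uniformly bounded class $\mathcal G$ is of \emph{VC type} if its $L^2$ covering numbers at radius $\epsilon\le1$ are at most $(C/\epsilon)^C$ under every probability measure. Indicators of VC classes of sets have this property, as do bounded classes that are totally ordered pointwise. The property is preserved by sums and products, and such classes are Donsker (van der Vaart and Wellner, 1996, Chapters 2.5, 2.6 and 2.10). For independent, not necessarily identically distributed $O_i$ and constants $e_i$, symmetrization and Dudley's entropy bound give
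\begin{equation}\label{E1}
\EE\sup_{f\in\mathcal G}\Big|\sum_ie_i\big(f(O_i)-\EE f(O_i)\big)\Big|\le C\Big(\sum_ie_i^2\Big)^{1/2}.
\end{equation}
For i.i.d.\ observations with $\sup_{\mathcal G}\EE f^2\le\epsilon^2\le1/4$, Corollary 5.1 of Chernozhukov et al.\ (2014) gives
\begin{equation}\label{E2}
\EE\sup_{f\in\mathcal G}\sqrt m\,|P_mf-\EE f|\le
C\Big(\epsilon\sqrt{\log(1/\epsilon)}+m^{-1/2}\log(1/\epsilon)\Big).
\end{equation}
The constants depend only on the bound and the covering constants of $\mathcal G$.

Let $Q$ be the finite measure with $Qf=\EE\bar f(R)$. Its density with respect to the law of $Z$ is the bounded function $\rho(s,r)=1_\cN(s,r)/p(s|r)$. The first result says that the weights approximate $\rho(Z_i)/m$ and have an imbalance of smaller order than $m^{-1/2}$. This phenomenon is known from Hirshberg and Wager (2021). We give a direct proof of the version we need.

\begin{theorem}\label{A1}
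We have
\[
m\,d(\hat w)^2+m\sum_{i=1}^m\big(\hat w_i-\rho(Z_i)/m\big)^2=\op(1).
\]
\end{theorem}

\begin{proof}
Put $\mathbb L_mf=P_m(\rho f-\bar f)$. The function $\rho f-\bar f$ has mean zero and second moment at most $C\,Qf^2$. The class $\mathcal W$ is a VC class. By Jensen's inequality the functions $\overline{1_W}$, $W\in\mathcal W$, also form a class of VC type.

Fix $\epsilon\in(0,1/2)$ and a finite $\epsilon$-net of $\mathcal W$ in $L^2(Q)$. Let $B_1,\dots,B_q$ be the cells of positive $Q$-measure in the partition generated by the net. Let $\Pi_\epsilon$ be the orthogonal projection in $L^2(Q)$ onto the span of their indicators. Then $\|1_W-\Pi_\epsilon1_W\|_{L^2(Q)}\le\epsilon$ for all $W\in\mathcal W$. Consider the admissible weights
\[
w_i^\circ=\frac{\rho(Z_i)}m\Big\{1-\sum_{j=1}^q1_{B_j}(Z_i)\frac{\mathbb L_m1_{B_j}}{Q(B_j)}\Big\}.
\]
They satisfy $m\sum_i(w_i^\circ)^2=\EE\rho^2+\op(1)$. By the Glivenko--Cantelli theorem, uniformly in $W$,
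\begin{align*}
\sum_iw_i^\circ1_W(Z_i)-Q_m1_W
&=\mathbb L_m1_W-\sum_j\frac{P_m(\rho1_{W\cap B_j})}{Q(B_j)}\,\mathbb L_m1_{B_j}\\
&=\mathbb L_m(1_W-\Pi_\epsilon1_W)+\op(m^{-1/2}).
\end{align*}
The process $\sqrt m\,\mathbb L_m(1_W-\Pi_\epsilon1_W)$ converges weakly to a Gaussian process with variances at most $C\epsilon^2$. Since $\mathrm{Id}-\Pi_\epsilon$ is a contraction, the covering numbers of this process have a polynomial bound that does not depend on $\epsilon$. By Dudley's bound, its expected supremum norm is at most $C\epsilon\sqrt{\log(1/\epsilon)}$. As $\hat w$ minimizes \eqref{weights} and $\epsilon$ is arbitrary,
\begin{equation}\label{upper}
m\,d(\hat w)^2+m\sum_i\hat w_i^2\le\EE\rho^2+\op(1).
\end{equation}

Let $f$ be a finite linear combination of indicators of half-spaces. By \eqref{upper},
\[
\sum_i\hat w_if(Z_i)=Q_mf+\op(1)=\EE\rho f+\op(1).
\]
Such functions are dense in $L^2$ of the law of $Z$, by the Cram\'er--Wold theorem. Moreover
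\[
\Big|\sum_i\hat w_i(\rho-f)(Z_i)\Big|^2\le\Big(m\sum_i\hat w_i^2\Big)P_m(\rho-f)^2 .
\]
Hence $\sum_i\hat w_i\rho(Z_i)=\EE\rho^2+\op(1)$. The expression in the theorem equals the left side of \eqref{upper} plus $P_m\rho^2-2\sum_i\hat w_i\rho(Z_i)$. It is nonnegative, and so it is $\op(1)$.
\end{proof}

For $k\in\cK$, $|t|\le2$ and $|h|\le1$ let
\[
f_{k,t,h}(z)=1_\cN(z)\,1\{s+r^\top k-t\in[0,h]\}.
\]
Let $\mathcal F$ consist of these functions and their products with the coordinates of $r$. For $f$ in the linear span of $\mathcal F$, or a vector of such functions, define
\[
\mathbb U_m(f,y)=\frac1m\sum_{i=1}^m\rho(Z_i)f(Z_i)\big(1\{Y_i\le y\}-F(y|Z_i)\big).
\]
If $r\in\cR$ and $s+r^\top k-t\in[0,h]$, then $|s|\le4$. A change of variables therefore gives, for $r\in\cR$ and $y\in J$,
\begin{equation}\label{window}
\int_{-4}^4f_{k,t,h}(s,r)F(y|s,r)\,ds
=|h|\,L\big(a+bt+b\,r^\top(\kappa-k),\ bh\big),
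\end{equation}
where $a,b,\kappa$ are evaluated at $y$.

We call a process $m^{-1}\sum_i\xi(\lambda;O_i)$ with a Euclidean index $\lambda$ \emph{regular} if three conditions hold:
\begin{itemize}
\item its summands are centered and uniformly bounded;
\item its supremum norm is $\Op(m^{-1/2})$;
\item its increments over $|\lambda-\lambda'|\le\epsilon_m$ are uniformly $\op(m^{-1/2})$ whenever $\epsilon_m\to0$.
\end{itemize}
Regularity is preserved by uniformly continuous changes of the index, and by linear combinations with bounded, uniformly continuous coefficients.

\begin{theorem}\label{A2}
The process $\mathbb U_m(f,y)$, $f\in\mathcal F$, $y\in J$, is regular in $(k,t,h,y)$. Uniformly in $f\in\mathcal F$ and $y\in J$,
\[
\sum_{i=1}^m\hat w_if(Z_i)1\{Y_i\le y\}
=Q_m\big[fF(y|\cdot)\big]+\mathbb U_m(f,y)+\op(m^{-1/2}).
\]
\end{theorem}

\begin{proof}
The functions $F(y|\cdot)$ are totally ordered. Hence the summands of $\mathbb U_m$ form a class of VC type, with constants that do not depend on $F$. The squared $L^2$ distance between two summands of the same kind is at most
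\[
C\Big(|k-k'|+|t-t'|+|h-h'|+\sup_{z\in\cN}|F(y|z)-F(y'|z)|\Big).
\]
Regularity now follows from \eqref{E1} and \eqref{E2}.

The remainder in the expansion is the sum of
\[
\sum_i\hat w_if(Z_i)F(y|Z_i)-Q_m[fF(y|\cdot)]
\]
and
\[
\sum_i\big(\hat w_i-\rho(Z_i)/m\big)f(Z_i)\big(1\{Y_i\le y\}-F(y|Z_i)\big).
\]
On $\cN$, the function $F(y|z)=\int1\{u(z,y)\ge v\}\,d\Lambda(v)$ is a mixture of indicators of half-spaces. The function $f_{k,t,h}$ is a difference of two such indicators. A coordinate of $r$ is a constant plus a mixture of such indicators, of bounded total mass. Thus on $\cN$ the product $fF(y|\cdot)$ is a signed mixture of indicators from $\mathcal W$ with bounded total variation, and the first term is bounded in absolute value by $C\,d(\hat w)$.

The weights depend only on the covariates. So we can bound the second term by \eqref{E1}, conditionally on $Z_1,\dots,Z_m$. By Theorem \ref{A1}, both terms are uniformly $\op(m^{-1/2})$.
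\end{proof}

Next we expand the quantities of Steps 2 and 3. With $a,b,\kappa$ evaluated at $y$, define
\begin{align*}
\mathbb K_m(y)&=\frac{\Sigma^{-1}\,\mathbb U_m\big((R-\mu)f_{\kappa,-1/2,1},\,y\big)}
{p_\cR\{\Lambda(a+b/2)-\Lambda(a-b/2)\}},\\
\mathbb A_m(z,y,h)&=|h|^{-1}\mathbb U_m\big(f_{\kappa,\,s+r^\top\kappa,\,h},\,y\big)
+p_\cR\,b\,L_1\big(u(z,y),bh\big)(r-\mu)^\top\mathbb K_m(y).
\end{align*}
For every $c_0>0$ these processes are regular on $z\in\cN_0\cup\{0\}$, $y\in J$, $c_0\le|h|\le1$.

\begin{theorem}\label{A3}
Uniformly in $y\in J$,
\[
\hat\kappa(y)=\kappa(y)+\mathbb K_m(y)+\op(m^{-1/2}).
\]
Moreover, uniformly in $z\in\cN_0\cup\{0\}$, $y\in J$ and the indicated $h$,
\[
\hat A(z,y,h)-\hat p_\cR\,L\big(u(z,y),b(y)h\big)=
\begin{cases}
\op(1),& m^{-1/4}\le|h|\le1,\\
\mathbb A_m(z,y,h)+\op(m^{-1/2}),& c_0\le|h|\le1 .
\end{cases}
\]
\end{theorem}

\begin{proof}
By Theorem \ref{A2}, equation \eqref{window} and $\bar R=\mu+\op(1)$,
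\[
\hat\Psi(y,k)=\Psi_m(y,k)+\mathbb U_m\big((R-\mu)f_{k,-1/2,1},y\big)+\op(m^{-1/2})
\]
uniformly in $(y,k)$, where
\[
\Psi_m(y,k)=P_m\Big[1_\cR(R)(R-\bar R)\,L\big(a-b/2+bR^\top(\kappa-k),\,b\big)\Big].
\]
Clearly $\Psi_m(y,\kappa)=0$. Put $e=\kappa-k$. Then $e^\top\Psi_m(y,k)/\hat p_\cR$ is the empirical covariance, over the $R_i\in\cR$, between $R^\top e$ and an increasing function of $R^\top e$. By \eqref{Lder}, the slope of this function is bounded away from zero on the relevant range. Since $\Sigma$ is positive definite, there is a $c_1>0$ such that, with probability tending to one,
\[
|\Psi_m(y,k)|\ge c_1|k-\kappa(y)|\qquad\text{for all }y\in J,\ k\in\cK .
\]
As $\sup|\hat\Psi-\Psi_m|=\Op(m^{-1/2})$, we get $\sup_y|\hat\kappa(y)-\kappa(y)|=\Op(m^{-1/2})$.

For $k-\kappa=\Op(m^{-1/2})$, continuity of $L_1$ and regularity of $\mathbb U_m$ give uniformly
\[
\hat\Psi(y,k)=p_\cR\{\Lambda(a+b/2)-\Lambda(a-b/2)\}\,
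\Sigma\,\big(\kappa+\mathbb K_m(y)-k\big)+\op(m^{-1/2}).
\]
By part 4 of Assumption \ref{ass}, with probability tending to one $\kappa(y)+\mathbb K_m(y)$ lies in $\cK$ for all $y$. Hence $\hat\Psi(y,\hat\kappa(y))=\op(m^{-1/2})$ uniformly, and the first claim follows.

Now apply Theorem \ref{A2} and \eqref{window} with $k=\hat\kappa$ and $t=s+r^\top\hat\kappa\in[-2,2]$. This gives
\begin{align*}
\hat A(z,y,h)={}&P_m\Big[1_\cR(R)\,L\big(u(z,y)+b(r-R)^\top(\hat\kappa-\kappa),\,bh\big)\Big]\\
&+|h|^{-1}\big\{\mathbb U_m(f_{\hat\kappa,t,h},y)+\op(m^{-1/2})\big\}.
\end{align*}
For $|h|\ge m^{-1/4}$ the second line is $\Op(m^{-1/4})$, and the claim follows from the uniform continuity of $L$. For $|h|\ge c_0$, expand $L$ to first order in its first argument, insert the expansion of $\hat\kappa$, and use regularity to replace $\hat\kappa$ by $\kappa$ in the second line.
\end{proof}

We can now locate the sign change of $\hat G$. For $z\in\cN_0$, $y\in J$ and $y'\in I$ write
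\[
u=u(z,y),\qquad\delta=a(y')-u,\qquad
\theta^*=\frac{b(y')}{b(y)+b(y')},\qquad
\bar h=\theta^*b(y)=(1-\theta^*)b(y').
\]
Choose $c_0>0$ such that $\theta^*\in[2c_0,1-2c_0]$ for all $y,y'$. Define
\begin{equation}\label{H}
\begin{split}
\mathbb D_m^\pm&=\mathbb A_m\big(0,y',\pm(1-\theta^*)\big)-\mathbb A_m(z,y,\pm\theta^*),\\
\mathbb H_m(z,y,y')&=\frac{\sum_\pm L_2(u,\mp\bar h)\,\mathbb D_m^\pm}
{p_\cR\sum_\pm L_2(u,\mp\bar h)L_1(u,\pm\bar h)} .
\end{split}
\end{equation}
The process $\mathbb H_m$ is regular.

\begin{theorem}\label{A4}
There are nonnegative $\gamma_m=\op(m^{-1/2})$ such that, with probability tending to one, for all $(z,y,y')\in\cN_0\times J\times I$,
\[
1\{\delta+\mathbb H_m>\gamma_m\}\le1\{\hat G\ge0\}\le1\{\delta+\mathbb H_m\ge-\gamma_m\}.
\]
\end{theorem}

\begin{proof}
Put $\zeta=\theta-\theta^*$, and let $\hat D_\pm(\zeta)$ be the two differences in \eqref{G}. By Theorem \ref{A3}, $\hat D_\pm(\zeta)/\hat p_\cR$ is uniformly within $\op(1)$ of
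\[
D_\pm(\zeta)=L\big(u+\delta,\pm(\bar h-b(y')\zeta)\big)-L\big(u,\pm(\bar h+b(y)\zeta)\big).
\]
On $|\zeta|\le c_0$ the error is uniformly $\Op(m^{-1/2})$. Let $\eta_m=\Op(m^{-1/2})$ be a positive common bound for this error and for $\sup|\mathbb H_m|$.

By \eqref{Lder} there are constants $0<c_1\le C$ such that both $D_\pm(0)$ lie between $c_1\delta$ and $C\delta$. The function $D_+$ is decreasing and $D_-$ is increasing. After reducing $c_1$ if necessary, their derivatives are at least $c_1$ in absolute value on $|\zeta|\le c_0$. Using $D_+$ for $\zeta\ge0$ and $D_-$ for $\zeta\le0$, we obtain
\begin{equation}\label{cone}
\min_\pm D_\pm(\zeta)\le\max(c_1\delta,C\delta)-c_1\min(|\zeta|,c_0).
\end{equation}
Let $C_1=1+1/c_1$. The following statements hold simultaneously for all $(z,y,y')$, with probability tending to one.

If $\delta>C_1\eta_m$, the choice $\zeta=0$ shows that $\hat G>0$. If $\delta<-C_1\eta_m$, then \eqref{cone} shows that $\hat G<0$; here we use the error bound $\eta_m$ for $|\zeta|\le c_0$ and the error bound $\op(1)$ for $|\zeta|>c_0$. In both cases $\delta+\mathbb H_m$ has the sign of $\delta$, so the claim holds.

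Suppose that $|\delta|\le C_1\eta_m$. Comparing \eqref{cone} with the value at $\zeta=0$, we see that the supremum in \eqref{G} may be restricted to $|\zeta|\le C_2\eta_m$ for a constant $C_2$. For $\zeta=\Op(m^{-1/2})$, Theorem \ref{A3}, continuity of $L_1,L_2$ and regularity of $\mathbb A_m$ give uniformly
\[
\hat D_\pm(\zeta)=p_\cR\Big\{L_1(u,\pm\bar h)\,\delta\mp L_2(u,\pm\bar h)\big(b(y)+b(y')\big)\zeta\Big\}
+\mathbb D_m^\pm+\op(m^{-1/2}).
\]
The leading terms are a decreasing and an increasing linear function of $\zeta$, with slopes bounded away from zero. Their minimum is largest where they cross, which happens at $\zeta=\Op(m^{-1/2})$. The value there is their weighted mean with weights proportional to $L_2(u,\mp\bar h)$, because this mean does not depend on $\zeta$. Hence
\[
\hat G=p_\cR\,\frac{\sum_\pm L_2(u,\mp\bar h)L_1(u,\pm\bar h)}{\sum_\pm L_2(u,\mp\bar h)}\,
(\delta+\mathbb H_m)+\op(m^{-1/2}).
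\]
The factor in front is positive and bounded away from zero, which proves the claim.
\end{proof}

The last result was used in Section \ref{sec3}. Write $F_0=F(\cdot|0)$ and $\hat F_0=\hat F(\cdot|0)$.

\begin{theorem}\label{A5}
We have $\int_I(\hat F_0-F_0)^2=\op(m^{-1/2})$. For every continuous $g$ on $I$ there is a bounded function $\psi_g$ with $\EE\psi_g(O)=0$ such that
\[
\int_Ig\,(\hat F_0-F_0)=\frac1m\sum_{i=1}^m\psi_g(O_i)+\op(m^{-1/2}).
\]
The bound on $\psi_g$ and the remainders are uniform over compact families and over bounded equicontinuous sets of functions $g$. Moreover,
\begin{equation}\label{varlow}
\EE\psi_g^2\ge\int_I\int_Ig(y)g(y')\big\{F_0(y\wedge y')-F_0(y)F_0(y')\big\}\,dy\,dy',
\end{equation}
and the right side is positive unless $g\equiv0$.
\end{theorem}

\begin{proof}
\emph{Residuals.} For $Z_i\in\cN_0$ put $\varepsilon_i=u(Z_i,\tilde Y_i)$. For $z\in\cN_0$ the function $u(z,\cdot)$ is continuous and nondecreasing on $J$. By part 4 of Assumption \ref{ass}, the interior of its range contains a fixed neighbourhood of $a(I)$. For $v$ in this neighbourhood let $y_v$ be the largest solution of $u(z,y)=v$. Given $Z_i=z$, we then have
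\begin{equation}\label{resid}
\{\varepsilon_i\le v\}=\{Y_i\le y_v\},\qquad F(y_v|z)=\Lambda(v).
\end{equation}
Since $N/m\to p_0$, inequality \eqref{E1} shows that the empirical distribution function of the residuals is uniformly within $\Op(m^{-1/2})$ of $\Lambda$ on this neighbourhood. This has two consequences. First,
\[
\tilde F_0(y')=\frac1N\sum_{i:\,Z_i\in\cN_0}1\{\varepsilon_i\le a(y')\}
\]
satisfies $\sup_I|\tilde F_0-F_0|=\Op(m^{-1/2})$. Second, by continuity of $\Lambda$, for any $\eta_m=\op(1)$,
\begin{equation}\label{few}
\sup_{v\in a(I)}\frac1N\#\{i:Z_i\in\cN_0,\ |\varepsilon_i-v|\le2\eta_m\}=\op(1).
\end{equation}

\emph{The quadratic term.} Take $\eta_m=\sup|\mathbb H_m|+\gamma_m+m^{-1/2}=\Op(m^{-1/2})$, and put
\[
e_i(y')=1\{\hat G(Z_i,\tilde Y_i,y')\ge0\}-1\{\varepsilon_i\le a(y')\}.
\]
Then $\hat F_0-\tilde F_0$ is the average of the $e_i$. On the event of Theorem \ref{A4}, $e_i(y')=0$ unless $|a(y')-\varepsilon_i|\le\eta_m$. Since $a'$ is bounded away from zero, $\int_I|e_i|\le C\eta_m$. Together with \eqref{few} this gives
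\[
\int_I(\hat F_0-\tilde F_0)^2\le\sup_I|\hat F_0-\tilde F_0|\int_I|\hat F_0-\tilde F_0|
=\op(1)\,\Op(m^{-1/2}),
\]
which proves the first claim.

\emph{The linear term.} If $\varepsilon_i\in a(I)$, let $Y_i^*\in I$ solve $a(Y_i^*)=\varepsilon_i$. By \eqref{few}, only a fraction $\op(1)$ of the residuals lies within $2\eta_m$ of an endpoint of $a(I)$. These observations contribute $\op(m^{-1/2})$ to both sides of \eqref{Vstat} below. For any other observation, $e_i\equiv0$ if $\varepsilon_i\notin a(I)$.

If $\varepsilon_i\in a(I)$, regularity allows us to replace $\mathbb H_m(Z_i,\tilde Y_i,y')$ by $\mathbb H_m(Z_i,\tilde Y_i,Y_i^*)$ on the set $|a(y')-\varepsilon_i|\le\eta_m$, with a uniform error $\op(m^{-1/2})$. So, outside a set of length $\op(m^{-1/2})$, the condition $\hat G(Z_i,\tilde Y_i,y')\ge0$ is equivalent to
\[
a(y')\ge\varepsilon_i-\mathbb H_m(Z_i,\tilde Y_i,Y_i^*).
\]
By continuity of $g$ and $a'$ it follows that
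\begin{equation}\label{Vstat}
\int_Ig\,(\hat F_0-\tilde F_0)=\frac1N\sum_{i:\,Z_i\in\cN_0,\ \varepsilon_i\in a(I)}
\frac{g(Y_i^*)}{a'(Y_i^*)}\,\mathbb H_m(Z_i,\tilde Y_i,Y_i^*)+\op(m^{-1/2}).
\end{equation}
Write $\mathbb H_m(z,y,y')=m^{-1}\sum_j\xi(z,y,y';O_j)$, and let
\[
H(O_i,O_j)=1\{Z_i\in\cN_0,\ \varepsilon_i\in a(I)\}\,
\frac{g(Y_i^*)}{a'(Y_i^*)}\,\xi(Z_i,\tilde Y_i,Y_i^*;O_j).
\]
This kernel is bounded and $\EE H(o,O)=0$ for every $o$. With $\bar H(o)=\EE H(O,o)$, the Hoeffding decomposition gives
\[
\frac1{m^2}\sum_{i,j}H(O_i,O_j)=P_m\bar H+\Op(1/m).
\]
Adding $\int_Ig(\tilde F_0-F_0)$, we obtain the asserted expansion with
\[
\psi_g(O)=\frac1{p_0}\Big\{1_{\cN_0}(Z)\int_Ig(y')\big(1\{\varepsilon\le a(y')\}-F_0(y')\big)dy'+\bar H(O)\Big\}.
\]

\emph{The variance.} Represent $Y$ as the conditional quantile of a uniform variable $U$ that is independent of $Z$. Then $\{Y\le y\}=\{U\le F(y|Z)\}$. Put
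\[
\Gamma(v)=\int_Ig(y')\big(1\{v\le F_0(y')\}-F_0(y')\big)dy' .
\]
Then $\EE\Gamma(U)=0$, and $\EE\Gamma(U)^2$ is the right side of \eqref{varlow}. By \eqref{resid},
\[
\psi_g=p_0^{-1}\big\{1_{\cN_0}(Z)\Gamma(U)+\bar H\big\}.
\]
We show that $\bar H$ is uncorrelated with $\Gamma(U)$. For $Z\in\cN$ and $y\in J$,
\[
\EE\big[\Gamma(U)\big(1\{Y\le y\}-F(y|Z)\big)\,\big|\,Z\big]=\tilde\Lambda\big(u(Z,y)\big),
\qquad\tilde\Lambda(v)=\int_0^{\Lambda(v)}\Gamma .
\]
The covariance of $\Gamma(U)$ with a summand of $\mathbb U_m(f,y)$ is thus $Q[f\,\tilde\Lambda(u(\cdot,y))]$. Let $\tilde L$ be defined by \eqref{L} with $\tilde\Lambda$ in place of $\Lambda$. Identity \eqref{window} holds for this pair as well, and for $k=\kappa(y)$ its right side does not depend on $r$.

Since $\EE[1_\cR(R)(R-\mu)]=0$, the covariance of $\Gamma(U)$ with a summand of $\mathbb K_m$ is zero. Its covariance with a summand of $\mathbb A_m(z,y,h)$ is therefore $p_\cR\tilde L(u(z,y),b(y)h)$. Its covariance with a summand of $\mathbb D_m^\pm$ is
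\[
p_\cR\big\{\tilde L(a(y'),\pm\bar h)-\tilde L(u(z,y),\pm\bar h)\big\},
\]
which vanishes when $a(y')=u(z,y)$. Only such arguments occur in $H$, so $\EE[\bar H\,\Gamma(U)]=0$.

Consequently $\EE[\psi_g\Gamma(U)]=\EE\Gamma(U)^2$, and the Cauchy--Schwarz inequality gives \eqref{varlow}. Finally, $F_0$ is continuous and strictly increasing on $I$, and for $y\in I$ the value $\Gamma(F_0(y))$ differs from $\int_y^{\max I}g$ by a constant. If $g\not\equiv0$, then $\Gamma$ is continuous and not constant on the interval $F_0(I)$. Hence $\EE\Gamma(U)^2>0$.
\end{proof}

\end{document}
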